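# Minimax Regret of Adaptive Stratified Sampling for Monte-Carlo Integration of Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stratified Monte-Carlo integration on $[0,1]^d$ when the strata must be learned from the same $n$ evaluations that produce the estimate. For hyper-cubic strata and integrands with a Lipschitz gradient, Carpentier and Munos approached the oracle mean squared error within a relative error of order $n^{-1/(2d+2)}\sqrt{\log n}$. We give a linear-time algorithm that achieves $n^{-1/(d+2)}$, and we prove that this rate is optimal. We then compete with the best of *all* partitions into $n$ measurable strata. For every Hölder smoothness $s>0$ we determine the minimax regret against this stronger oracle. It is of order $n^{-1-2s/d}$ for $s\le d$, and of order $n^{-3-(s-d)/(s+d)}$ for $s\ge d$.

## 1 Introduction

We want to integrate $f:[0,1]^d\to\mathbb R$ from $n$ exact evaluations, chosen sequentially. A stratified estimate cuts the domain into strata, draws one uniform point in each, and weights the observed values by the measures of the strata. With $n$ equal cubes and a continuously differentiable integrand, its mean squared error is $O(n^{-1-2/d})$ [9].

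Better strata depend on $f$, and learning them uses part of the budget. Carpentier and Munos [3] measured this loss against an oracle that knows $f$ and uses hyper-cubes of unequal sizes. Their benchmark is $\Sigma n^{-1-2/d}$, with $\Sigma$ given in (1) below. When $\nabla f$ is Lipschitz, their main finite-time result [3, Theorem 3] bounds the pseudo-regret of the algorithm LMC-UCB, with probability $1-\delta$, by
$$O\Big(n^{-1-\frac2d-\frac1{2d+2}}\sqrt{\log(n/\delta)}\Big).$$
They give no lower bound on the regret. They also set aside oracles with strata of arbitrary shape, since such an oracle can follow the unknown level sets of $f$.

Stratifying by the values of the integrand is classical when their distribution is known [6]. Recent methods use the level sets of a surrogate [8, 10]. In particular, Geraci, Schiavazzi and Zanoni [8, Theorem 2.5] bound the variance by twice that of the surrogate plus an approximation term. Other works learn stratification directions [7] or decision trees [5], or treat noisy evaluations, for which the oracle error is of order $1/n$ [2]. Outside the class of stratified estimates, the optimal mean squared error at smoothness $s$ is of order $n^{-1-2s/d}$ [1]; see [4, 9, 11] for constructions with antithetic or control variates. To our knowledge, the regret bound of [3] has not been improved, and the minimax regret for exact evaluations was not known for either oracle.

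**Contributions:** We determine the minimax regret for both oracles.

- For hyper-cubic strata and $1<s\le2$, it is of exact order $n^{-1-\frac2d-\frac{s-1}{s+d}}$ (Theorems 1 and 2). The case $s=2$ is the problem of [3].
- For cubes, boxes, convex sets or arbitrary sets, we prove an oracle inequality with leading constant one (Theorem 3).
- Against the best measurable partition, the minimax regret is of exact order $n^{-1-\frac{2s}d}$ for $s\le d$ and $n^{-3-\frac{s-d}{s+d}}$ for $s\geq d$ (Theorem 4). So the oracle set aside in [3] can be matched asymptotically when $s>d$.

Section 2 fixes the model and Section 3 discusses the oracles. Section 4 describes two algorithms, and Section 5 states the main results. All proofs are in the Supplementary Material.

## 2 Setting

Let $D=[0,1]^d$ and $p=d/(d+1)$. For $s>0$ and $r=\lceil s\rceil-1$, let $\mathcal F_s$ be the unit ball of the norm
$$\|f\|_s=\max_{|\gamma|\le r}\|\partial^\gamma f\|_\infty+\max_{|\gamma|=r}\ \sup_{x\ne y}\frac{|\partial^\gamma f(x)-\partial^\gamma f(y)|}{|x-y|^{s-r}}.$$
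Up to scaling, the assumptions of [3, Theorem 3] say that $f\in\mathcal F_2$. The positive constants $c,C,n_0$, and those implied by $\asymp$, depend only on $d$ and $s$ and may change from line to line. Partitions are finite and are taken up to null sets. Cubes are axis-parallel.

For a set $\Omega$ of measure $|\Omega|$ on which $f$ has mean $\mu_\Omega$, and for a partition $P$ of $D$, put
$$v(f,\Omega)=|\Omega|\int_\Omega(f-\mu_\Omega)^2=\frac12\int_\Omega\int_\Omega(f(x)-f(y))^2\,dx\,dy,\qquad V(f,P)=\sum_{\Omega\in P}v(f,\Omega).$$
We use three elementary facts.

- **(F1)** $\sqrt{v(f,\Omega)}$ is a seminorm in $f$ and is nondecreasing in $\Omega$.
- **(F2)** If $\Omega$ is split into $\kappa$ parts $\Omega_i$ of equal measure, then $\sum_i v(f,\Omega_i)\le v(f,\Omega)/\kappa$.
- **(F3)** Merging two strata $\Omega,\Omega'$ of measures $w,w'$ increases $V$ by
$$\int_\Omega\int_{\Omega'}(f(x)-f(y))^2\,dx\,dy=\frac{w'}{w}v(f,\Omega)+\frac{w}{w'}v(f,\Omega')+ww'(\mu_\Omega-\mu_{\Omega'})^2.$$

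A *strategy* $\mathcal A$ plays at most $n$ rounds. At each round, using the past and possibly some extra randomness, it does one of two things:

- it evaluates $f$ at a point of its choice; or
- it opens a stratum $\Omega$, disjoint from the earlier strata, and evaluates $f$ at a fresh uniform point $U_\Omega$ of $\Omega$.

At the end the strata must form a partition $P$, and the estimate is $\hat\mu_n=\sum_{\Omega\in P}|\Omega|f(U_\Omega)$. The terms $|\Omega|(f(U_\Omega)-\mu_\Omega)$ are martingale differences. Hence $\hat\mu_n$ is unbiased and
$$L_n(\mathcal A,f):=\mathbb E\Big(\hat\mu_n-\int_Df\Big)^2=\mathbb E\,V(f,P).$$
As in [3], we call $V(f,P)$ the *pseudo-risk*.

The *regret* is the difference between $L_n$ and a benchmark. The *cubic benchmark* is $\Sigma(f)n^{-1-2/d}$, where
$$\Sigma(f)=\frac1{12}\Big(\int_D|\nabla f|^p\Big)^{2/p}.\tag{1}$$
It is the asymptotic lower bound of [3, Lemma 1] for cubic partitions with vanishing mesh.

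For a family $\mathcal C$ of sets, let $V_n^{\mathcal C}(f)$ be the infimum of $V(f,P)$ over partitions into at most $n$ members of $\mathcal C$. The *unrestricted benchmark* $V_n^*(f)$ corresponds to the family of all measurable sets. By (F2), this oracle would gain nothing from drawing several independent points in a stratum.

## 3 Discussion on the oracle mean squared error

### 3.1 The unrestricted oracle, and comparison with the cubic oracle

**Lemma 1.** *Let $f$ be measurable with $|f|\le1$. For all $n\ge1$,*
$$V_n^*(f)\le Cn^{-3}\qquad\text{and}\qquad\frac{V_n^*(f)}{2n}\le V_n^*(f)-V_{n+1}^*(f)\le Cn^{-4}.$$
*If $f$ is $C^1$ and non-constant on some sub-cube, then $V_n^*(f)\ge c_fn^{-3}$ for some $c_f>0$.*

The proof is in Appendix A. For $d\ge2$, the unrestricted benchmark is thus of smaller order than the cubic one. The bound on increments tells us what one sample is worth to this oracle.

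### 3.2 An intuition on the rates: nearly flat regions

This subsection is heuristic and is not used in the proofs. One sample is worth about $\lambda=n^{-2-2/d}$ to the cubic oracle, and about $\lambda=n^{-4}$ to the unrestricted oracle.

Suppose that $f$ looks flat on half of the domain. Spending $m$ samples there costs $m\lambda$. Bumps of volume $1/m$ and height $m^{-s/d}$ can still go unseen, and they cost $m^{-1-2s/d}$. The two costs balance at
$$m\asymp n^{\frac{d+1}{d+s}}\ \text{ for cubes},\qquad m\asymp\min\big(n,n^{\frac{2d}{d+s}}\big)\ \text{ for arbitrary sets}.$$
In both cases we will show that the minimax regret is of order $m^{-1-2s/d}$.

## 4 The algorithms

### 4.1 Algorithm CubeStrat

Let $1<s\le2$, $\alpha=s-1$ and $n\ge2^{d+1}$. Let $\ell$ be the smallest number in $\{1,\frac12,\frac14,\dots\}$ such that
$$n\,\ell^{\,d+\alpha p}\ge2^{d+1}.\tag{2}$$
Since $d+\alpha p=p(d+s)$, we have $\ell^{d+s}\asymp n^{-1/p}$. We call *cells* the cubes of the grid of mesh $\ell$. For a dyadic cube $Q$, let $u_Q$ be its side divided by $\ell$.

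1. **Pilot.** Evaluate $f$ at the $(1+1/\ell)^d$ grid points, and let $N$ be the remaining budget. On the cell with lowest vertex $x$, set
$$G_0=\ell^{-1}\Big(\sum_{i=1}^d(f(x+\ell e_i)-f(x))^2\Big)^{1/2}.$$
Put $A=\max G_0$ and $G=G_0+A\ell^\alpha$. If $A=0$, take the cells as strata and go to step 5.
2. **First layer.** Starting from $D$, recursively split a dyadic cube $Q$ into its $2^d$ children whenever $u_Q>1$ and $\min_QG<A\ell^\alpha u_Q^2$. Call the resulting cubes *leaves*.
3. **Allocation.** For each leaf $Q$, put
$$b_Q=\Big(\frac1{|Q|}\int_QG^2\Big)^{1/2},\qquad B=\sum_Q|Q|b_Q^p,\qquad x_Q=\Big(\frac{N|Q|b_Q^p}{B}\Big)^{1/d}.$$
4. **Second layer.** Visit the leaves in any order. Set $q_Q=\lceil x_Q\rceil$ if this keeps the running sum of the numbers $q_Q^d-x_Q^d$ nonpositive, and $q_Q=\lfloor x_Q\rfloor$ otherwise. Cut $Q$ into $q_Q^d$ equal cubes. These are the strata.
5. **Output.** Draw one uniform point in each stratum and return $\hat\mu_n$.

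### 4.2 Bounds on the number of sub-strata

**Lemma 2.** *Let $f\in\mathcal F_s$ and suppose $A>0$. Then $\sum_Qq_Q^d\le N$, every leaf satisfies $q_Q\ge\max(u_Q,x_Q/2)$, and*
$$B^{2/p}\sum_Q\frac{x_Q^{2d+2}}{q_Q^{d+2}}\le N\big(12\,\Sigma(f)+C\ell^{\alpha p}\big).$$

The proof is in Appendix B.

### 4.3 Algorithm ProxyStrat

For an integer $\kappa\ge2$, call a family $\mathcal C$ *$\kappa$-splittable* if $D\in\mathcal C$ and each member can be partitioned into $\kappa$ members of equal measure. Cubes are $2^d$-splittable. Boxes, convex sets and measurable sets are $2$-splittable.

Given a partition $P$ into members of $\mathcal C$, a function $g$ and an integer $m\geq 1$, define $\mathrm{Ref}(P,g,m)$ in two stages:

- while some stratum has measure greater than $1/m$, split it;
- then split once each of the $m$ strata with the largest values of $v(g,\cdot)$.

**Lemma 3.** *The partition $P'=\mathrm{Ref}(P,g,m)$ has at most $|P|+2\kappa m$ strata. For all $f,g\in L^2(D)$,*
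$$V(f,P')\le V(g,P)+\frac{6\|f-g\|_2^2}{m}.$$

The proof is in Appendix C. Algorithm ProxyStrat takes as input $\mathcal C$, $m$ and a tolerance $\zeta>0$.

1. **Pilot.** Build a surrogate $g$ from at most $m$ evaluations.
2. **Design.** With $N=n-(2\kappa+1)m$, choose a partition $P$ into at most $N$ members of $\mathcal C$ such that $V(g,P)\le V_N^{\mathcal C}(g)+\zeta$.
3. **Output.** Draw one uniform point in each stratum of $\mathrm{Ref}(P,g,m)$ and return $\hat\mu_n$.

On $\mathcal F_s$ we use the standard surrogate. Cut $D$ into $\lfloor m^{1/d}/\lceil s\rceil\rfloor^d$ equal cubes, and on each use Lagrange interpolation at a regular tensor grid of $\lceil s\rceil^d$ nodes. This operator is bounded in the supremum norm and reproduces polynomials of degree $\lceil s\rceil-1$. Taylor's formula therefore gives
$$\|f-g\|_\infty\le Cm^{-s/d}\qquad(f\in\mathcal F_s,\ m\ge\lceil s\rceil^d).\tag{3}$$

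### 4.4 Remarks

**Why the first layer is not uniform:** CubeStrat takes from [3] the two layers and the target density $|\nabla f|^p$. Where the slope is large, the leaves should be large, so that rounding to a $d$-th power costs little. Where the slope is small, they should be small, so that the slope is nearly constant in relative terms. The Whitney-type stopping rule meets both needs.

**Why the worst strata are split:** Passing from $g$ to $f$ creates a cross term. Bounding it directly costs a multiplicative factor, as in [8]. In Lemma 3, the gain from splitting the $m$ worst strata absorbs this term.

## 5 Main results

### 5.1 The minimax regret with hyper-cubic strata

**Theorem 1.** *Let $1<s\le2$ and $n\ge2^{d+1}$. For every $f\in\mathcal F_s$,*
$$L_n(\mathrm{CubeStrat},f)\le\Sigma(f)\,n^{-1-\frac2d}+C\,n^{-1-\frac2d-\frac{s-1}{s+d}}.$$

The proof is in Appendix B. The partition is deterministic, so the same bound holds surely for the pseudo-risk. The partition is also unchanged when $f$ is multiplied by a nonzero constant. Hence the algorithm needs no bound on the norm of $f$, and for general $f$ the constant becomes $C\|f\|_s^2$.

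**Theorem 2.** *Let $1<s\le2$ and $n\ge n_0$. Consider any procedure that makes at most $n$ evaluations, sequentially and possibly at random, and returns a partition $P$ into cubes with an evaluation point in the interior of each cube. Then there is $f\in\mathcal F_s$ with $\Sigma(f)\ge c$ and*
$$\mathbb E\,V(f,P)\ge\Sigma(f)\,n^{-1-\frac2d}+c\,n^{-1-\frac2d-\frac{s-1}{s+d}}.$$

The proof is in Appendices D and E. The theorem covers the mean squared error of every strategy with cubic strata. It also covers the pseudo-risk of procedures that reuse their pilot points.

### 5.2 Without restriction on the shape of the strata

**Theorem 3.** *Let $\mathcal C$ be $\kappa$-splittable and $n>(4\kappa+1)m$. For every $f\in L^2(D)$ and every rule for building the surrogate,*
$$L_n(\mathrm{ProxyStrat},f)\le V^{\mathcal C}_{n-(4\kappa+1)m}(f)+\frac{12\,\mathbb E\|f-g\|_2^2}{m}+\zeta.$$

The proof is in Appendix C. For arbitrary sets, Lemma 1 lets us give the oracle its full budget back, and the resulting rate is sharp.

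**Theorem 4.** *For all $d\ge1$, $s>0$ and $n\ge n_0$,*
$$\inf_{\mathcal A}\ \sup_{f\in\mathcal F_s}\big(L_n(\mathcal A,f)-V_n^*(f)\big)\asymp\begin{cases}n^{-1-\frac{2s}d}&\text{if }s\le d,\\[2pt] n^{-3-\frac{s-d}{s+d}}&\text{if }s\ge d,\end{cases}$$
*where the infimum is over all strategies. ProxyStrat attains this rate with $m=\lfloor\min(n,n^{2d/(d+s)})/18\rfloor$ and $\zeta=n^{-4}$.*

The proof is in Appendix F.

### 5.3 Discussion

**Comparison with LMC-UCB:** For $s=2$, Theorem 1 has the same assumptions, shape of strata and benchmark as [3, Theorem 3]. It raises the exponent $1/(2d+2)$ to $1/(d+2)$. It also removes the logarithm, the failure probability and the dependence on $1/\Sigma$. By Theorem 2, no larger exponent is possible, even with a constant that depends on $1/\Sigma$.

**The threshold $s=d$:** If $s>d$, Lemma 1 and Theorem 4 give $L_n/V_n^*\to1$ for every non-constant $f\in\mathcal F_s$. If $s\le d$, no strategy achieves this uniformly on $\mathcal F_s$.

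**Comparison with general estimators:** For $s\le d$, the whole mean squared error of ProxyStrat is $O(n^{-1-2s/d})$, which is optimal among all randomized methods [1]. Under the assumptions of [3, Theorem 3] and for $d\ge2$, this is $n^{-1-4/d}$ in place of $n^{-1-2/d}$. For $s>d$, control variates converge faster than even the unrestricted oracle. Our regret bounds concern stratified estimates only.

**Limitations:** Both algorithms use the value of $s$. Unlike [3], we do not track how the constants depend on $d$. CubeStrat takes $O(n)$ operations for fixed $d$. For ProxyStrat we count only evaluations of $f$, and we claim no bound on the cost of its design step.

## Conclusion

We have determined, up to constants, the cost of learning a stratification from exact evaluations. The table summarizes the regret rates.

| Benchmark | Smoothness | Bound in [3] | Minimax rate proved here |
|---|---|---|---|
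| Cubic | $s=2$ | $n^{-1-\frac2d-\frac1{2d+2}}\sqrt{\log n}$ | $n^{-1-\frac2d-\frac1{d+2}}$ |
| Cubic | $1<s<2$ | $o(n^{-1-\frac2d})$ for each $f$ | $n^{-1-\frac2d-\frac{s-1}{s+d}}$ |
| Unrestricted | $s\le d$ | none | $n^{-1-\frac{2s}d}$ |
| Unrestricted | $s\ge d$ | none | $n^{-3-\frac{s-d}{s+d}}$ |

We leave open the exact rates for cubes when $s>2$, for boxes, and for convex strata.

---

# Supplementary Material

## A Proof of Lemma 1

Since $V_n^*\le1$, it suffices to prove the two upper bounds for large $n$.

**Step 1: Upper bound on $V_n^*$.** Let $j=\lfloor n/2\rfloor$ and cut $[-1,1]$ into $j$ equal intervals. If the preimage of an interval has measure $w$, cut it into $\lceil jw\rceil$ parts of measure at most $1/j$. This gives at most $2j$ strata, and $f$ has variance at most $j^{-2}$ on each. Hence $V_n^*\le j^{-3}$.

**Step 2: Adding a stratum.** Take a partition with at most $n$ strata and halve the stratum with the largest $v$. By (F2), $V_{n+1}^*\le(1-\frac1{2n})V_n^*$.

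**Step 3: Removing a stratum.** By Step 1, it is enough to show the following. In a partition with exactly $n$ strata and $V\le Cn^{-3}$, two strata can be merged at cost $O(n^{-4})$.

If two strata have measure at most $n^{-2}$, merging them costs at most $4n^{-4}$. Otherwise, by Markov's inequality, at least $n/2-1$ strata satisfy
$$n^{-2}<|\Omega|\le4/n\qquad\text{and}\qquad v(f,\Omega)\le4V/n.$$
Sort these into classes according to $2^{-i-1}<n|\Omega|/4\le2^{-i}$, where $0\le i\le\log_2(4n)$. Some class $i$ has more than $1+2^{-i}n/8$ members. If not, the total would be at most $1+\log_2(4n)+n/4$, which is less than $n/2-1$ for large $n$.

Two strata of that class have means within $16\cdot2^i/n$ of each other. By (F3), merging them costs at most
$$\frac{16V}n+\Big(\frac{4\cdot2^{-i}}n\Big)^2\Big(\frac{16\cdot2^i}n\Big)^2\le Cn^{-4}.$$

**Step 4: Lower bound on $V_n^*$.** On some cube $E$, one partial derivative of $f$ is bounded away from zero. The image under $f$ of Lebesgue measure on $E$ therefore has a density bounded by some $K$. A probability density bounded by $M$ has variance at least $1/(12M^2)$. Hence
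$$v(f,\Omega)\ge v(f,\Omega\cap E)\ge\frac{|\Omega\cap E|^4}{12K^2}.$$
Summing over at most $n$ strata and using convexity gives $V_n^*\ge|E|^4/(12K^2n^3)$. ∎

## B Proofs of Lemma 2 and Theorem 1

**Step 0: The pilot.** By (2),
$$n-N\le2^d\ell^{-d}\le n\ell^{\alpha p}/2\le n/2.\tag{4}$$
The mean value theorem gives $A\le C$ and $\big|G-|\nabla f|\big|\le C\ell^\alpha$ on $D$. Consequently, on any dyadic cube with $u_Q\ge1$,
$$\operatorname{osc}_QG\le C(u_Q\ell)^\alpha.\tag{5}$$
Also $A\ell^\alpha\le G\le2A$. We assume $A>0$ until the end of Step 4.

**Step 1: Feasibility.** Since $B\le(2A)^p$, (2) and (4) give
$$x_Q^d\ge\frac n2\,u_Q^d\,\ell^d\,(\ell^\alpha/2)^p\ge u_Q^d.$$
As $u_Q$ is a positive integer, $q_Q\ge\lfloor x_Q\rfloor\ge\max(u_Q,x_Q/2)$.

Let $\Delta=\max_Q(\lceil x_Q\rceil^d-\lfloor x_Q\rfloor^d)$. The running sum of the algorithm stays in $[-\Delta,0]$, because it rounds down only when rounding up would make the sum positive. Since $\sum_Qx_Q^d=N$,
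$$0\le N-\sum_Qq_Q^d\le C\max_Qx_Q^{d-1}.\tag{6}$$

**Step 2: Variation of the slope within a leaf.** Let $\bar G$ and $\sigma^2$ be the mean and variance of $G$ on a leaf $Q$. Concavity and Taylor's formula give
$$b_Q^p\le\bar G^p+\frac p2\bar G^{p-2}\sigma^2,\qquad\frac1{|Q|}\int_QG^p\ge\bar G^p-\frac{p(1-p)}2(\min_QG)^{p-2}\sigma^2.$$
If $u_Q=1$, then $\sigma=0$. Otherwise $\min_QG\ge A\ell^\alpha u_Q^2$ by the stopping rule. In both cases (5) yields
$$b_Q^p-\frac1{|Q|}\int_QG^p\le CA^{p-2}\ell^{\alpha p}u_Q^{2\alpha+2p-4}\le CA^{p-2}\ell^{\alpha p}.$$
Both $B$ and $\int G^p$ lie in $[0,(2A)^p]$. On this interval the derivative of $y^{2/p}$ is at most $CA^{2-p}$. Moreover $\int G^p\le\int|\nabla f|^p+C\ell^{\alpha p}$, by subadditivity of $y^p$. Hence
$$B^{2/p}\le\Big(\int_DG^p\Big)^{2/p}+C\ell^{\alpha p}\le12\,\Sigma(f)+C\ell^{\alpha p}.\tag{7}$$

**Step 3: Rounding.** Expand $S\mapsto x_Q^{2d+2}S^{-1-2/d}$ to second order at $S=x_Q^d$. Using $q_Q\ge x_Q/2$ and $|q_Q^d-x_Q^d|\le Cx_Q^{d-1}$, we get
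$$x_Q^{2d+2}q_Q^{-d-2}\le x_Q^d+(1+2/d)(x_Q^d-q_Q^d)+Cx_Q^{d-2}.$$
With (6), this gives
$$\sum_Qx_Q^{2d+2}q_Q^{-d-2}\le N+C\max_Qx_Q^{d-1}+C\sum_Qx_Q^{d-2}.\tag{8}$$

Every leaf satisfies $b_Q\le C\ell^\alpha u_Q^2$. For $Q=D$ this holds because $\ell^\alpha u_Q^2\ge1$. Otherwise the parent of $Q$ was split, so the minimum of $G$ on the parent is below $4A\ell^\alpha u_Q^2$, and (5) applied to the parent gives the claim.

Using $x_Q\ge u_Q$ and $|Q|\le u_Q\ell$, we obtain
$$B\sum_Qx_Q^{d-2}=N\sum_Q\frac{|Q|b_Q^p}{x_Q^2}\le CN\ell^{\alpha p},\qquad Bx_Q^{d-1}=\frac{N|Q|b_Q^p}{x_Q}\le CN\ell\le CN\ell^{\alpha p}.$$
Multiply (8) by $B^{2/p}$, and use (7) and $B^{2/p-1}\le C$. This proves Lemma 2.

**Step 4: The risk.** The strata of a leaf $Q$ have side $h_Q=u_Q\ell/q_Q\le\ell$. On a cube of side $h$, a linear function with gradient $\theta$ has standard deviation $h|\theta|/\sqrt{12}$. The first-order Taylor remainder of $f$ on such a cube is at most $Ch^s$. So for every stratum $\Omega\subset Q$ and every $y\in\Omega$,
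$$v(f,\Omega)\le\frac1{12}h_Q^{2d+2}\big(G(y)+C\ell^\alpha\big)^2.$$
Average over $y\in\Omega$, sum over the strata, and apply Minkowski's inequality on each leaf:
$$V(f,P)\le\frac1{12}\sum_Q|Q|\,h_Q^{d+2}\,(b_Q+C\ell^\alpha)^2.\tag{9}$$

We have $|Q|h_Q^{d+2}b_Q^2=(B/N)^{2/p}x_Q^{2d+2}q_Q^{-d-2}$. By Lemma 2 and (4), the terms in $b_Q^2$ contribute to (9) at most
$$N^{-1-2/d}\big(\Sigma(f)+C\ell^{\alpha p}\big)\le n^{-1-2/d}\big(\Sigma(f)+C\ell^{\alpha p}\big).$$
Next,
$$h_Q^{d+1}b_Q=\big((x_Q/q_Q)^dB/N\big)^{1/p}\le Cn^{-1/p}\le C\ell^{d+s}.$$
So the other terms of (9) contribute at most $C\ell^{d+2s}$.

If $A=0$, there are $\ell^{-d}\le N$ strata and $|\nabla f|\le C\ell^\alpha$. In that case $V(f,P)\le C\ell^{d+2s}$ directly.

Theorem 1 follows from
$$\ell^{d+2s}\asymp n^{-1-2/d}\ell^{\alpha p}\asymp n^{-1-\frac2d-\frac{s-1}{s+d}}.\qquad∎$$

## C Proofs of Lemma 3 and Theorem 3

**Step 1: Counting the strata.** Let $P_1$ be the partition after the first stage. Each new stratum has measure greater than $1/(\kappa m)$, so $|P_1|\le|P|+\kappa m$. All strata of $P_1$ have measure at most $1/m$, so $|P_1|\ge m$. The second stage is therefore well defined, and it adds $(\kappa-1)m$ strata. By (F2), $V(g,P_1)\le V(g,P)$.

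**Step 2: Absorbing the cross term.** Put $\varepsilon=\|f-g\|_2$. For $\Omega\in P_1$, let $a_\Omega=\sqrt{v(g,\Omega)}$ and $e_\Omega=\sqrt{v(f-g,\Omega)}$. From $e_\Omega^2\le|\Omega|\int_\Omega(f-g)^2$ and the Cauchy–Schwarz inequality,
$$\sum_\Omega e_\Omega^2\le\varepsilon^2/m,\qquad\sum_\Omega e_\Omega\le\varepsilon.$$
Let $t$ be the $m$-th largest $a_\Omega$. By (F1) and (F2), each of the $m$ split strata contributes to $V(f,P')$ at most
$$\tfrac12(a_\Omega+e_\Omega)^2\le\tfrac34a_\Omega^2+\tfrac32e_\Omega^2\le a_\Omega^2-\tfrac14t^2+\tfrac32e_\Omega^2.$$
Each other stratum contributes at most $a_\Omega^2+2te_\Omega+e_\Omega^2$. Thus
$$V(f,P')\le V(g,P)-\frac{mt^2}4+2t\varepsilon+\frac{3\varepsilon^2}{2m}.$$
Since $2t\varepsilon-mt^2/4\le4\varepsilon^2/m$, Lemma 3 follows.

**Step 3: The oracle inequality.** ProxyStrat uses at most $m+N+2\kappa m=n$ evaluations. Given $g$, Lemma 3 bounds its pseudo-risk by $V_N^{\mathcal C}(g)+\zeta+6\varepsilon^2/m$. The same lemma with $f$ and $g$ exchanged gives
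$$V_N^{\mathcal C}(g)\le V_{N-2\kappa m}^{\mathcal C}(f)+6\varepsilon^2/m.$$
Taking expectations proves Theorem 3. ∎

## D The cost of unseen bumps

We use Bakhvalov's method of averaging over random bumps [1]. Here each bump is present only with a small probability $\rho$. The bumps then cost the oracle an amount proportional to $\rho$, and the learner an amount proportional to $\sqrt\rho$.

Put $z=x_1-\frac12$, $D_0=\{x_1<\frac12\}$ and $D_1=\{x_1<\frac14\}$. Let
$$f_0(x)=a\,z_+^{\lceil s\rceil},$$
with $a>0$ chosen so that $\|f_0\|_s=\frac12$.

Fix a smooth function $\psi$ with values in $[0,1]$ and compact support in $(0,1)^d$, equal to $1$ on a set of measure $\frac12$. Call $k$ *admissible* if $k^{1/d}$ is a positive multiple of $4$. For such $k$, cut $D_1$ into $k/4$ disjoint cubes $Q_i$ of measure $1/k$. Let $\psi_i$ be the copy of $\psi$ rescaled to $Q_i$. It equals $1$ on a set $K_i\subset Q_i$ of measure $1/(2k)$.

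For $\lambda>0$ and independent Bernoulli variables $\xi_i$ with parameter $\rho\le\frac12$, define
$$\phi_\xi=-k\sqrt\lambda\sum_i\xi_i\psi_i,\qquad f_\xi=f_0+\phi_\xi,\qquad Z=\sum_i\xi_i.$$
By scaling, $\|\phi_\xi\|_s\le C\sqrt\lambda\,k^{1+s/d}$. So there is $c_0=c_0(d,s)>0$ such that $f_\xi\in\mathcal F_s$ for all $\xi$ whenever
$$\lambda\le c_0k^{-2-2s/d}.\tag{10}$$

**Lemma 4.** *Run on $f_\xi$ any procedure that makes at most $n$ sequential evaluations and returns a partition $P$. Let $\tau$ be the number of evaluations in $D_0$, and let $\Pi=\sum_{\Omega\in P}|\Omega\cap D_1|/|\Omega|$. Then, averaging also over $\xi$,*
$$\mathbb E\,V(f_\xi,P)\ge\mathbb E\Big[V(f_0,P)-\frac\lambda2(\tau+\Pi)\Big]+\frac{\sqrt\rho\,\lambda k}{16}.$$

*Proof.* The functions $f_0\ge0$ and $\phi_\xi\le0$ have disjoint supports. Hence $(f_0(x)-f_0(y))(\phi_\xi(x)-\phi_\xi(y))\ge0$ for all $x,y$, and
$$V(f_\xi,P)\ge V(f_0,P)+V(\phi_\xi,P).$$

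Call $Q_i$ *visited* if it contains an evaluation point. Let $\mathcal G$ be generated by the randomness of the procedure, its evaluation points, and the $\xi_i$ of the visited cubes. Then $P$ and $\tau$ are $\mathcal G$-measurable. Each evaluation depends on at most one $\xi_i$, that of the cube it visits. By induction on the rounds, the unvisited $\xi_i$ are, given $\mathcal G$, still independent Bernoulli variables with parameter $\rho$.

For $\Omega\in P$, let $t=k|\Omega|$ and $y_\Omega=\sum_{i\text{ unvisited}}|\Omega\cap K_i|$. The map $v(\cdot,\Omega)$ is a nonnegative quadratic form, and $v(\psi_i,\Omega)\ge|\Omega\cap K_i|\,|\Omega\setminus Q_i|$. Therefore
$$\mathbb E[v(\phi_\xi,\Omega)\mid\mathcal G]\ge\lambda k^2\rho(1-\rho)\sum_{i\text{ unvisited}}v(\psi_i,\Omega)\ge\frac{\lambda k}2\,y_\Omega\,\rho\,(t-1).$$
We also have $|\Omega\cap D_1|/|\Omega|\ge ky_\Omega/t$, and
$$\rho(t-1)+1/t\ge2\sqrt\rho-\rho\ge\sqrt\rho.$$
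Summing over $\Omega$ gives
$$\mathbb E[V(\phi_\xi,P)\mid\mathcal G]+\frac\lambda2\Pi\ge\frac{\sqrt\rho\,\lambda k}2\sum_\Omega y_\Omega\ge\frac{\sqrt\rho\,\lambda k}2\cdot\frac{k/4-\tau}{2k}\ge\frac{\sqrt\rho\,\lambda k}{16}-\frac\lambda2\tau.\qquad∎$$

In the next two appendices, the constants $C$ do not depend on $\rho$.

## E Proof of Theorem 2

Here $f_0=az_+^2$. Let $\nu(\Omega)=\int_\Omega|\nabla f_0|^p$. Let $y\mapsto\beta y-\Lambda$ be the tangent to the convex function $y^{2/p}/12$ at $y=\nu(D)/n$. Then
$$\beta\asymp n^{-1-2/d},\qquad\Lambda\asymp n^{-2-2/d},\qquad\beta\nu(D)-\Lambda n=\Sigma(f_0)n^{-1-2/d}.$$

**Step 1: Cubes contained in $\{z\ge0\}$.** Let such a cube have side $h$ and centre at $z=z_c$. On the cube, $z-z_c$ and $(z-z_c)^2$ are uncorrelated. This and Jensen's inequality give
$$v(f_0,\Omega)\ge\frac1{12}h^{2d+2}(2az_c)^2\ge\frac1{12}\nu(\Omega)^{2/p}\ge\beta\nu(\Omega)-\Lambda.$$
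Each such cube has its own evaluation point outside $D_0$, so there are at most $n-\tau$ of them.

**Step 2: The other cubes.** Let such a cube have $z$-range $[z_1-h,z_1]$, so that $z_1<h$. If $z_1>0$, then
$$v(f_0,\Omega)=a^2h^{2d}\Big(\frac{z_1^5}{5h}-\frac{z_1^6}{9h^2}\Big)\ge ch^{2d-1}z_1^5,\qquad\nu(\Omega)\le Ch^{d-1}z_1^{1+p}.$$
Hence $v(f_0,\Omega)\ge c_1z_1^{d+4-p}\nu(\Omega)$ for a constant $c_1>0$. Define $\delta$ by $c_1\delta^{d+4-p}=\beta$. Since $d+4-p=(d+2)^2/(d+1)$,
$$\delta\asymp n^{-\frac{d+1}{d(d+2)}}.$$
The cubes with $z_1>\delta$ satisfy $v(f_0,\Omega)\ge\beta\nu(\Omega)$. The rest lie in $\{z\le\delta\}$, which has $\nu$-measure at most $C\delta$. Summing over the cubes of both steps,
$$V(f_0,P)\ge\beta(\nu(D)-C\delta)-\Lambda(n-\tau)=\Sigma(f_0)n^{-1-2/d}+\Lambda\tau-C\beta\delta.\tag{11}$$

**Step 3: The learner's loss.** Let $k$ be the largest admissible integer with $k\le n^{(d+1)/(d+s)}$, and let $\lambda=\min(\Lambda,c_0n^{-2-2/d})$. Then (10) holds, $k\le n$, and
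$$\lambda k\asymp n^{-1-\frac2d-\frac{s-1}{s+d}}.$$
A cube that meets $D_1$ either has its interior in $D_0$ or has side greater than $\frac14$. So $\Pi\le\tau+4^d$. Lemma 4 and (11) give
$$\mathbb E\,V(f_\xi,P)\ge\Sigma(f_0)n^{-1-2/d}+\frac{\sqrt\rho\,\lambda k}{16}-C\lambda-C\beta\delta.$$

**Step 4: The change in the benchmark.** Each bump that is present adds to $\int|\nabla f_\xi|^p$ exactly
$$k^{-1}\big(\sqrt\lambda\,k^{1+1/d}\big)^p\int|\nabla\psi|^p=\lambda^{p/2}\int|\nabla\psi|^p\le C/n.$$
Since $Z\le n$, we get $\Sigma(f_0)\le\Sigma(f_\xi)\le\Sigma(f_0)+CZ/n$. With $\mathbb EZ=\rho k/4$,
$$\mathbb E\big[V(f_\xi,P)-\Sigma(f_\xi)n^{-1-2/d}\big]\ge\Big(\frac{\sqrt\rho}{16}-C\rho\Big)\lambda k-C\lambda-C\beta\delta.$$
Fix $\rho=\rho(d,s)$ small enough that the bracket is positive. The last two terms are $o(\lambda k)$, because $k\to\infty$ and
$$\frac{d+1}{d(d+2)}>\frac1{d+2}\ge\frac{s-1}{s+d}.$$
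For $n\ge n_0$, some value of $\xi$ therefore gives the required function. ∎

## F Proof of Theorem 4

**Step 1: Upper bound.** Apply Theorem 3 with $\kappa=2$ and the surrogate (3). Since $n-9m\ge n/2$, Lemma 1 gives $V^*_{n-9m}(f)\le V_n^*(f)+Cmn^{-4}$. The regret is thus at most $Cmn^{-4}+Cm^{-1-2s/d}$. Our choice of $m$ satisfies $m^{2+2s/d}\le n^4$. So the regret is $O(m^{-1-2s/d})$, which is the stated rate.

**Step 2: Lower bound for $s<d$.** Take the smallest admissible $k\ge64n$, together with $\rho=\frac14$ and $\lambda=c_0k^{-2-2s/d}$. Since $\tau,\Pi\le n$, Lemma 4 gives
$$\mathbb E\,V(f_\xi,P)\ge\lambda k/32-\lambda n\ge cn^{-1-2s/d}.$$
In comparison, $V_n^*(f_\xi)\le Cn^{-3}$ is negligible. From now on, $s\ge d$.

**Step 3: Samples in the flat half are wasted.** By Lemma 1, there is $\theta\asymp n^{-4}$ such that
$$V_j^*(f_0)-V_{j+1}^*(f_0)\ge6\theta\qquad(1\le j\le n).\tag{12}$$
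For a partition $P$ with at most $n$ strata, put
$$\pi_\Omega=\frac{|\Omega\cap D_0|}{|\Omega|},\qquad T=n-|P|+\sum_{\Omega\in P}\pi_\Omega.$$
We claim that
$$V(f_0,P)\ge V_n^*(f_0)+\theta T-Cn^{-4}\log n.\tag{13}$$

Write $\Omega^+=\Omega\setminus D_0$ and $E_\Omega=|\Omega^+|\int_{\Omega^+}f_0^2$. Since $f_0$ vanishes on $D_0$,
$$v(f_0,\Omega)=v(f_0,\Omega^+)+|\Omega\cap D_0|\int_{\Omega^+}f_0^2\ge v(f_0,\Omega^+)+\pi_\Omega E_\Omega.$$
Call $\Omega$ *light* if $E_\Omega<\theta$, and *heavy* otherwise. Sort the sets $\Omega^+$ of the light strata into $O(\log n)$ groups. The first group holds those of measure at most $\sqrt\theta$. Within each other group, the measures differ by a factor of at most two.

Merging two sets of the same group costs at most $4\theta$. In the first group this follows from $0\le f_0\le1$. In the others, $(f_0(x)-f_0(y))^2\le f_0(x)^2+f_0(y)^2$ bounds the cost by $2E_\Omega+2E_{\Omega'}$.

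Merge as many disjoint pairs as possible within the groups, say $J$ pairs. At most one set per group is left over, so
$$2J\ge\sum_{\text{light}}\pi_\Omega-C\log n.$$
The merged sets, the remaining sets $\Omega^+$ and the single stratum $D_0$ form a partition of $D$ with at most $|P|-J+1$ strata. As $v(f_0,D_0)=0$,
$$V(f_0,P)\ge V^*_{|P|-J+1}(f_0)-4\theta J+\theta\sum_{\text{heavy}}\pi_\Omega.$$
By (12) and Lemma 1,
$$V^*_{|P|-J+1}(f_0)\ge V_{n+1}^*(f_0)+6\theta(n-|P|+J)\ge V_n^*(f_0)-Cn^{-4}+6\theta(n-|P|+J).$$
The last three displays give (13).

**Step 4: The learner's loss.** Let $k$ be the largest admissible integer with $k\le n^{2d/(d+s)}$, and let $\lambda=\min(\theta,c_0n^{-4})$. Then (10) holds and $k\le n$.

A strategy makes at most $n-|P|$ evaluations without opening a stratum. When it opens $\Omega$, the new point falls in $D_0$ with conditional probability $\pi_\Omega$. Hence $\mathbb E\tau\le\mathbb ET$. Also $\Pi\le T$. Lemma 4 and (13) give
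$$\mathbb E\,V(f_\xi,P)\ge V_n^*(f_0)+\frac{\sqrt\rho\,\lambda k}{16}-Cn^{-4}\log n.$$

**Step 5: The oracle's loss.** Take any partition with at most $n-Z$ strata. Remove from its strata the $Z$ cubes that carry a bump, and add these cubes as new strata. Outside these cubes $f_\xi=f_0$, and the removal does not increase $v(f_0,\cdot)$, by (F1). Each new stratum has $v(f_\xi,Q_i)\le\lambda$. Since $Z\le n/4$, Lemma 1 gives
$$V_n^*(f_\xi)\le V_{n-Z}^*(f_0)+Z\lambda\le V_n^*(f_0)+CZn^{-4}.$$
Combining this with Step 4 and $\lambda\asymp n^{-4}$,
$$\mathbb E\big[V(f_\xi,P)-V_n^*(f_\xi)\big]\ge\Big(\frac{\sqrt\rho}{16}-C\rho\Big)\lambda k-Cn^{-4}\log n.$$
Fix $\rho$ small enough that the bracket is positive. The last term is $o(\lambda k)$, and
$$\lambda k\asymp n^{-4+\frac{2d}{d+s}}=n^{-3-\frac{s-d}{s+d}}.$$
For $n\ge n_0$, some $f_\xi\in\mathcal F_s$ therefore has regret at least $c\,n^{-3-\frac{s-d}{s+d}}$. ∎
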